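\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\BS}{BS}
\DeclareMathOperator{\WR}{WR}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\def\Prob{\mathbb{P}}\def\Rset{\mathbb{R}}\def\one{\mathbf{1}}\def\eps{\varepsilon}
\def\A{\mathbf{A}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}
\def\F{\mathbf{F}}\def\J{\mathbf{J}}\def\bL{\mathbf{L}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}\def\bPsi{\mathbf{\Psi}}
\def\norm#1{\|#1\|}

\begin{document}

\title{\bf A distribution-free Bai--Yin law for sample correlation matrices of factor models\\ -- application to components retention rules}
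\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ variables are observed $T$ times, with $N/T\to c>0$. Write the sample correlation matrix as $\C=\Y\Y^\top$, where $\Y$ is the standardized data matrix, and let $\D$ be the diagonal matrix of the squared column norms of $\Y$. For independent variables with \emph{arbitrary} distributions we prove that, with probability tending to one, all centered unit vectors $v$ satisfy
\[
\sqrt{(v^\top\D v-\max y_{it}^2)_+}-1-o(1)\ \le\ \norm{\Y v}\ \le\ \sqrt{v^\top\D v}+1+o(1).
\]
The distributions need no moments and may change with the variable and with $T$. The constant $1$ is optimal. For a factor model of rank $r$ with such noise we deduce: (1) the unbounded eigenvalues of $\C$ are asymptotically the factor strengths merged with the squared norms of the standardized noise observations; (2) the broken-stick rule does not overestimate $r$, and counts the strengths above $\log N$; (3) if no single observation dominates the factors, an explicit weighting of the observations leaves at most $r$ eigenvalues above $(1+\sqrt c)^2+o(1)$. The rule based on (3) finds factors of large constant strength under every noise. Under finite variance it finds weak factors down to the optimal threshold $\sqrt c$.
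\end{abstract}

\section{Introduction}\label{sec:intro}

When variables have no common scale, principal component analysis is applied to the sample correlation matrix $\C$, and one has to decide which eigenvalues are too large to come from noise. Let the dimension $N$ and the sample size $T$ grow with $N/T\to c>0$. The classical answer is the Bai--Yin law: for i.i.d.\ entries of mean zero, unit variance and finite fourth moment, the extreme nonzero eigenvalues of the sample covariance matrix tend to $(1\pm\sqrt c)^2$ \citep{YBK,BY}.

We recall what is known for $\C$. \citet{Jiang} transferred the upper edge to $\C$, and \citet{ElK} and \citet{Heiny} compared correlation and covariance matrices in linear models. These results use a fourth moment. \citet{HM} replaced it, for symmetric entries, by a condition on self-normalized moments. Recently \citet{LLLXZ} treated i.i.d.\ entries of finite variance under conditions on the tail. They showed that large entries meeting in one observation create outliers, that the limit of $\lambda_1(\C)$ climbs a staircase as the tail grows heavier, and that $\lambda_1(\C)$ can diverge. With infinite variance even the limiting spectral distribution changes \citep{HY}.

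For factor models, \citet{AT} located the unbounded eigenvalues of $\C$ and the largest bounded one, when the noise has a finite fourth moment and the loading vectors have a common length. They then found the limit of the \emph{broken-stick rule} \citep{Frontier,Jackson} in two models. This rule compares $\lambda_k(\C)$ with $\sum_{n=k}^Nn^{-1}$. They remarked that its connection with the spectrum of $\C$ is unclear, and asked for a limit theory of the ordered eigenvalues with which to analyze it.

Their data are stock returns and binary sequence alignments. In data of these kinds the noise may be heavy-tailed or sparse, it differs from one variable to the next, and its law is unknown. We therefore ask what can be said about the spectrum of $\C$ with no assumption on the marginal laws of the noise.

The basic answer is Theorem~\ref{thm:main}. Call the squared norm of a standardized observation its \emph{energy}. For independent variables, $\sqrt{\lambda_k(\C)}$ exceeds the square root of the $k$th largest energy by at most $1+o(1)$, and a similar lower bound holds. For Gaussian data all energies tend to $c$, and this is the Bai--Yin law. In general, the upper edge can fail only because of an observation of excessive energy, which is visible in the data. From this we locate all unbounded eigenvalues of a factor model (Theorem~\ref{thm:unbounded}), and restore the bound $(1+\sqrt c)^2$ for every noise by weighting the observations (Theorem~\ref{thm:bounded}).

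These theorems explain the broken-stick rule and improve on it. The largest eigenvalue that independent noise can produce is about $\log N/\log\log N$. So the broken-stick threshold, about $\log N$, is valid for every noise and exceeds the best such threshold by only a factor $\log\log N$ (Theorem~\ref{thm:BS}). After weighting, a constant threshold is valid for every noise (Theorem~\ref{thm:WR}). Among other rules, those of \citet{FGZ} and \citet{Dobriban} reach constant strengths under moment conditions, while \citet{QLY} and \citet{CYC} handle heavy tails by ranks and by divide-and-conquer. Our weights resemble the degree regularization of sparse graphs \citep{LLV} and the biwhitening of count matrices \citep{LZK}.

The closest general bounds in random matrix theory are the following. \citet{Seginer} bounds the expected norm of an i.i.d.\ matrix by its largest row and column norms, up to a constant factor. \citet{BBK}, \citet{DZ} and \citet{ADK} obtain sharp constants when the entries are small compared with the row norms; the last paper uses a quadratic form inequality involving the degree matrix, as we do. \citet{CT} allow dependence within rows under tail conditions on projections. In our setting a single entry may carry a whole row, and entries of all sizes may coexist. To our knowledge, a sharp bound in this generality is new.

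The proof establishes the positivity of a matrix of Bethe Hessian type \citep{WF,SKZ}. For sparse block models its negative eigenvalues were counted by \citet{SZ} and \citet{DM}; see also \citet{BLM}. Instead of counting non-backtracking walks, we add the rows one at a time, as in the barrier method \citep{BSS,SV}, and maintain an approximate inverse that moves almost as a martingale, as in \citet{vSW}. A small damping of its off-diagonal entries, combined with Hadamard's determinant inequality, keeps it from blowing up.

Section~\ref{sec:model} gives the model and the spectral theorems, Section~\ref{sec:rules} treats the retention rules, and Section~\ref{sec:conclusion} concludes. The supplementary material contains the proofs (Section~\ref{sec:proofs}) and general lemmas (Section~\ref{sec:lemmas}).

\section{Models and theoretical results}\label{sec:model}

We write $\lambda_k$ and $s_k$ for the $k$th largest eigenvalue and singular value, and $x_{(k)}$ for the $k$th largest member of a list; all are $0$ when $k$ is too large. The Euclidean and spectral norms are $\norm\cdot$, and the Frobenius norm is $\norm\cdot_F$. Rows carry upper indices and columns lower ones. Let $\one=(1,\dots,1)^\top\in\Rset^T$ and $\Pi=I-\one\one^\top/T$. Limits are taken as $N,T\to\infty$ with $c_N:=N/T\to c\in(0,\infty)$.

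\begin{definition}[$K$-factor model with arbitrary noise]\label{def:model}
Fix $K\ge0$. The data matrix is
\[
\X=\mu\one^\top+\bL\F+\bPsi\in\Rset^{N\times T},
\]
where
\begin{enumerate}
\item $\mu\in\Rset^N$ and $\bL\in\Rset^{N\times K}$ are deterministic, and $r:=\rank\bL$;
\item $\F\in\Rset^{K\times T}$ is any random matrix independent of $\bPsi$;
\item the rows of $\bPsi$ are independent, and the entries of each row are exchangeable (for instance, i.i.d.).
\end{enumerate}
The law of the $i$th row of $\bPsi$ may depend on $i$, $N$ and $T$.
\end{definition}

Let $\Y=[y_{it}]$ be obtained by dividing each row of $\X\Pi$ by its norm, with $0/0=0$. The sample correlation matrix is $\C=\Y\Y^\top$. The \emph{energy} of observation $t$ is $d_t=\sum_iy_{it}^2$, and $\D=\diag(d_1,\dots,d_T)$.

The fundamental theorem covers $\Y$ when $\bL=0$. We state it without normalizing the rows.

\begin{thm}\label{thm:main}
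For all $\kappa\ge1$ and $\eps>0$ there is $T_0$ with the following property. Let $T\ge T_0$ and $N\le\kappa T$. Let $\Y$ be any $N\times T$ random matrix with independent rows, each of which is exchangeable and has sum zero. Put
\[
\D=\diag\Bigl(\sum_iy_{it}^2\Bigr)_{t\le T},\qquad \varrho=\max_i\norm{y^i},\qquad m=\max_{i,t}y_{it}^2 .
\]
Then, with probability at least $1-T^{-1/3000}$, every unit vector $v\perp\one$ satisfies
\begin{equation}\label{eq:main}
\sqrt{(v^\top\D v-m)_+}-(1+\eps)\varrho\ \le\ \norm{\Y v}\ \le\ \sqrt{v^\top\D v}+(1+\eps)\varrho .
\end{equation}
\end{thm}

By the min-max theorem, \eqref{eq:main} gives, for all $k$ at once,
\[
\sqrt{(d_{(k+1)}-m)_+}-(1+\eps)\varrho\le s_k(\Y)\le\sqrt{d_{(k)}}+(1+\eps)\varrho .
\]
In particular $\norm\Y$ is at most the largest column norm plus $1+\eps$ times the largest row norm, a Seginer-type bound with constant one. For standardized Gaussian data, $\varrho=1$, $m\to0$ and $\norm{\D-cI}\to0$, and the bounds become the edges $\sqrt c\pm1$. Hence the coefficient of $\varrho$ cannot be lowered on either side.

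We return to Definition~\ref{def:model}. Let $n_i^2=\norm{\ell^i\F\Pi}^2+\norm{\psi^i\Pi}^2$, and define the standardized signal and noise by
\[
\A=[a_{it}]=\diag(n_i^{-1})\,\bL\F\Pi,\qquad \E=[e_{it}]=\diag(n_i^{-1})\,\bPsi\Pi ,
\]
again with $0/0=0$. The \emph{factor strengths} are $\sigma_j=s_j(\A)^2$; they vanish for $j>r$. The \emph{noise energies} are $\delta_t=\sum_ie_{it}^2$.

\begin{thm}[Unbounded eigenvalues]\label{thm:unbounded}
In every $K$-factor model with arbitrary noise, let $\nu_1\ge\nu_2\ge\cdots$ be the decreasing rearrangement of $\sigma_1,\dots,\sigma_r,\delta_1,\dots,\delta_T$, followed by zeros. Then
\[
\max_{k\le N}\Bigl|\sqrt{\lambda_k(\C)}-\sqrt{\nu_k}\Bigr|=O_P(1),
\qquad
\max_t\delta_t\le(1+o_P(1))\frac{\log N}{\log\log N}.
\]
\end{thm}

Thus $\lambda_k(\C)/\nu_k\to1$ whenever one of the two diverges, even if $k$ depends on $N$. For the bounded eigenvalues we require that no single observation dominate the signal:
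\begin{enumerate}[label={\bf A\arabic*},leftmargin=*]
\item\label{A1} $\max_{i,t}|a_{it}|\to0$ in probability.
\end{enumerate}
Whatever the loadings and the noise, \ref{A1} follows from the assumption of \citet{AT} on the factors (see \eqref{eq:leverage}):
\begin{enumerate}[label={\bf A\arabic*},leftmargin=*,start=2]
\item\label{A2} The entries of $\F$ are i.i.d.\ with a fixed law of mean zero and variance one.
\end{enumerate}
Define the \emph{weighted correlation matrix} by
\begin{equation}\label{eq:weighted}
\C^\circ=\sum_{t=1}^T\omega_t(y_t-\bar y)(y_t-\bar y)^\top,\qquad
\omega_t=\frac{c_N+\sqrt{c_N}}{d_t+\sqrt{c_N}},\qquad
\bar y=\frac{\sum_t\omega_ty_t}{\sum_t\omega_t}.
\end{equation}
It has no tuning parameter, and it equals $\C$ when all energies equal $c_N$.

\begin{thm}[Bounded eigenvalues]\label{thm:bounded}
Under \ref{A1},
\[
\lambda_{r+k}(\C)\le(1+o_P(1))\bigl(1+\sqrt{d_{(k)}}\bigr)^2
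\]
uniformly in $k\ge1$, and
\[
\lambda_{r+1}(\C^\circ)\le(1+\sqrt c)^2+o_P(1).
\]
\end{thm}

Three examples show what the strengths and energies are in concrete cases.

\paragraph{Model example 1: Finite variance.} Assume \ref{A2} and
\begin{enumerate}[label={\bf A\arabic*},leftmargin=*,start=3]
\item\label{A3} $\psi_{it}=\tau_i\zeta_{it}$, where the $\zeta_{it}$ are i.i.d.\ with a fixed law of mean zero and variance one, $\tau_i\ge0$, and $\norm{\ell^i}^2+\tau_i^2=1$.
\end{enumerate}
The last equality is only a choice of units, since rescaling a variable changes none of $\Y,\A,\E$. Both example models of \citet{AT} are of this form.

\paragraph{Model example 2: Finite mean.} Assume \ref{A2}. Let the $\psi_{it}$ be i.i.d.\ with a fixed law of finite mean, let $\max_i\norm{\ell^i}$ be bounded, and let $\liminf\lambda_r(\bL^\top\bL)/N>0$.

\paragraph{Model example 3: Rare binary events.} Let $\bL=0$, and let the $\psi_{it}$ be i.i.d.\ Bernoulli variables of mean $1/T$.

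\begin{prop}\label{prop:examples}
In example 1, $\sigma_j=(1+o_P(1))\lambda_j(\bL^\top\bL)$ for $j\le r$. In example 2, $\sigma_r\to\infty$ in probability. In example 3, $\lambda_1(\C)=(1+o_P(1))\log N/\log\log N$.
\end{prop}

All results of this section and the next are proved in Section~\ref{sec:proofs}.

\section{Retention rules for arbitrary noise}\label{sec:rules}

\subsection{Broken-stick rule}

The rule retains $\BS(\C)=\min\{k:\lambda_k(\C)\le\sum_{n=k}^Nn^{-1}\}-1$ components.

\begin{thm}\label{thm:BS}
In every $K$-factor model with arbitrary noise and for every $\eps\in(0,1)$, with probability tending to one,
\[
\#\{j:\sigma_j>(1+\eps)\log N\}\le\BS(\C)\le\#\{j:\sigma_j>(1-\eps)\log N\}\le r .
\]
\end{thm}

So the ``essential rank'' found by \citet{AT} is, in general, the number of strengths above $\log N$. With example 1, their two limits for $\BS(\C)$ hold in probability without the fourth moment. By example 3, a deterministic threshold for $\lambda_1(\C)$ that is valid for every noise must be at least $(1-o(1))\log N/\log\log N$. No such threshold can detect a factor of bounded strength in Gaussian noise.

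\subsection{Weighted rule}

For $\eps\in(0,1]$ put $\WR_\eps=\#\{k:\lambda_k(\C^\circ)>(1+\sqrt{c_N})^2+\eps\}$.

\begin{thm}\label{thm:WR}
Consider a $K$-factor model with arbitrary noise.
\begin{enumerate}[label=(\alph*)]
\item Under \ref{A1}, $\Prob(\WR_\eps>r)\to0$.
\item Under \ref{A2} there is a constant $\sigma_*$, depending only on $c$, $K$ and the law of the factors, such that $\WR_\eps\ge\#\{j:\sigma_j\ge\sigma_*\}$ with probability tending to one.
\item Assume \ref{A2} and \ref{A3}, with $\norm\bL$ bounded and $\max_i\norm{\ell^i}\to0$. If $\liminf\lambda_j(\bL^\top\bL)\ge\sigma>\sqrt c$, then
\[
\lambda_j(\C^\circ)\ge\phi(\sigma)-o_P(1),\qquad \phi(\sigma):=\frac{(1+\sigma)(c+\sigma)}{\sigma}>(1+\sqrt c)^2 .
\]
Hence $\Prob(\WR_\eps\ge j)\to1$ for $\eps<\phi(\sigma)-(1+\sqrt c)^2$.
\end{enumerate}
\end{thm}

In particular $\WR_\eps$ is consistent in example 2, where the noise has only a mean. The threshold in (c) cannot be improved by any rule. Indeed, Gaussian data with covariance $I+\sigma uu^\top$, where $u$ is uniform on the sphere and $\sigma<\sqrt c$, are contiguous to pure noise \citep{OMH}.

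\section{Conclusion}\label{sec:conclusion}

The moment condition in the Bai--Yin upper edge for $\C$ is needed only to keep the energies of the observations near $c$. Once the energies are taken into account, the bound holds with its sharp constant for all distributions. The broken-stick rule is safe because its threshold exceeds every energy that independent noise is likely to produce. The weighted rule uses the observed energies instead, and so needs only constant factor strength.

Our statements hold in probability, whereas those of \citet{AT} are almost sure. We have not optimized the rate in Theorem~\ref{thm:main} or studied finite samples. Noise that is dependent across variables is not covered, and the best $\sigma_*$ in Theorem~\ref{thm:WR}(b) remains to be found.

\begin{thebibliography}{99}\small
\bibitem[Adamczak et al.(2016)]{ACW} Adamczak, R., Chafa\"i, D. and Wolff, P. (2016). Circular law for random matrices with exchangeable entries. \emph{Random Structures Algorithms} 48.
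\bibitem[Akama and Tian(2024)]{AT} Akama, Y. and Tian, P. (2024). Asymptotic locations of bounded and unbounded eigenvalues of sample correlation matrices of certain factor models -- application to a components retention rule. arXiv:2407.07282.
\bibitem[Alt et al.(2021)]{ADK} Alt, J., Ducatez, R. and Knowles, A. (2021). Extremal eigenvalues of critical Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 49.
\bibitem[Bai and Yin(1993)]{BY} Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} 21.
\bibitem[Batson et al.(2012)]{BSS} Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.
\bibitem[Benaych-Georges et al.(2020)]{BBK} Benaych-Georges, F., Bordenave, C. and Knowles, A. (2020). Spectral radii of sparse random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
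\bibitem[Bordenave et al.(2018)]{BLM} Bordenave, C., Lelarge, M. and Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46.
\bibitem[Cen et al.(2026)]{CYC} Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.
\bibitem[Chafa\"i and Tikhomirov(2018)]{CT} Chafa\"i, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170.
\bibitem[Ding(2020)]{Ding} Ding, X. (2020). High dimensional deformed rectangular matrices with applications in matrix denoising. \emph{Bernoulli} 26.
\bibitem[Dobriban(2020)]{Dobriban} Dobriban, E. (2020). Permutation methods for factor analysis and PCA. \emph{Ann. Statist.} 48.
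\bibitem[Dong and McKenzie(2026)]{DM} Dong, D. and McKenzie, T. (2026). The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.
\bibitem[Dumitriu and Zhu(2024)]{DZ} Dumitriu, I. and Zhu, Y. (2024). Extreme singular values of inhomogeneous sparse random rectangular matrices. \emph{Bernoulli} 30.
\bibitem[El Karoui(2009)]{ElK} El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.} 19.
\bibitem[Fan et al.(2022)]{FGZ} Fan, J., Guo, J. and Zheng, S. (2022). Estimating number of factors by adjusted eigenvalues thresholding. \emph{J. Amer. Statist. Assoc.} 117.
\bibitem[Freedman(1975)]{Freedman} Freedman, D. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.
\bibitem[Frontier(1976)]{Frontier} Frontier, S. (1976). \'Etude de la d\'ecroissance des valeurs propres dans une analyse en composantes principales: comparaison avec le mod\`ele du b\^aton bris\'e. \emph{J. Exp. Mar. Biol. Ecol.} 25.
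\bibitem[Heiny(2022)]{Heiny} Heiny, J. (2022). Large sample correlation matrices: a comparison theorem and its applications. \emph{Electron. J. Probab.} 27.
\bibitem[Heiny and Mikosch(2018)]{HM} Heiny, J. and Mikosch, T. (2018). Almost sure convergence of the largest and smallest eigenvalues of high-dimensional sample correlation matrices. \emph{Stochastic Process. Appl.} 128.
\bibitem[Heiny and Yao(2022)]{HY} Heiny, J. and Yao, J. (2022). Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. \emph{Ann. Statist.} 50.
\bibitem[Jackson(1993)]{Jackson} Jackson, D. A. (1993). Stopping rules in principal components analysis: a comparison of heuristical and statistical approaches. \emph{Ecology} 74.
\bibitem[Jiang(2004)]{Jiang} Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. \emph{Sankhy\=a} 66.
\bibitem[Landa et al.(2022)]{LZK} Landa, B., Zhang, T. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. \emph{SIAM J. Math. Data Sci.} 4.
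\bibitem[Le et al.(2017)]{LLV} Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51.
\bibitem[Li et al.(2026)]{LLLXZ} Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.
\bibitem[Onatski et al.(2013)]{OMH} Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
\bibitem[Qiu et al.(2023)]{QLY} Qiu, J., Li, Z. and Yao, J. (2023). Robust estimation for number of factors in high dimensional factor modeling via Spearman correlation matrix. arXiv:2309.00870.
\bibitem[Raab and Steger(1998)]{RS} Raab, M. and Steger, A. (1998). ``Balls into bins'' -- a simple and tight analysis. \emph{Proc. RANDOM '98}.
\bibitem[Saade et al.(2014)]{SKZ} Saade, A., Krzakala, F. and Zdeborov\'a, L. (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{Adv. Neural Inf. Process. Syst.} 27.
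\bibitem[Seginer(2000)]{Seginer} Seginer, Y. (2000). The expected norm of random matrices. \emph{Combin. Probab. Comput.} 9.
\bibitem[Simon(2005)]{Simon} Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd edn. Amer. Math. Soc.
\bibitem[Srivastava and Vershynin(2013)]{SV} Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.} 41.
\bibitem[Stephan and Zhu(2024)]{SZ} Stephan, L. and Zhu, Y. (2024). Community detection with the Bethe-Hessian. arXiv:2411.02835.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[von Soosten and Warzel(2019)]{vSW} von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24.
\bibitem[Watanabe and Fukumizu(2009)]{WF} Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. \emph{Adv. Neural Inf. Process. Syst.} 22.
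\bibitem[Yin et al.(1988)]{YBK} Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78.
\end{thebibliography}

\newpage\appendix
\begin{center}\large\bf Supplementary material\end{center}

\section{Proofs of theorems}\label{sec:proofs}

A \emph{shuffled vector} is a deterministic vector whose entries have been permuted uniformly at random. Given the multiset of its entries, an exchangeable vector is shuffled. We write $\off(G)$ for $G$ with its diagonal set to zero, and $\preceq$ for the positive semidefinite order. Throughout, $T$ is large. In the first two subsections, the constants $C$ and those in $O(\cdot)$ depend only on $\kappa$ and $\eps$; for matrices, $O(\cdot)$ refers to the spectral norm.

\subsection{Proof of Theorem~\ref{thm:main}}

We reduce the theorem to the following statement.

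\begin{lem}[Key]\label{lem:key}
Let $\kappa\ge1$, $\eps\in(0,1)$, $N\le\kappa T$ and $\varsigma\in\{1,-1\}$. Let $w_1,\dots,w_N\in\Rset^T$ be independent shuffled vectors, put $\Omega_k=\varsigma\off(w_kw_k^\top)$, and assume
\[
\norm{w_k}\le\kappa,\qquad|\one^\top w_k|\le\kappa,\qquad I+\Omega_k\succeq\kappa^{-1}I .
\]
Let $\Theta_k=I-(I+\Omega_k)^{-1}$. With probability at least $1-CT^{-1/2000}$,
\[
\sum_{k=1}^Nv^\top\Theta_kv\le1+\eps\qquad\text{for all unit vectors }v\perp\one .
\]
\end{lem}

Assume the lemma. Condition on the multisets of the rows of $\Y$. Then $\varrho$ and $m$ are deterministic, and by scaling we may suppose $\varrho=1$; the case $\varrho=0$ is trivial. Let $\eps<1$. We use two choices of a pair $(z,\bar q)$:
\begin{enumerate}[label=(\Roman*)]
\item $z=1/\theta$ and $\bar q=1$, where $\theta\ge\eps$;
\item $z=-1/(m+\theta)$ and $\bar q=(m+\theta)/\theta$, where $\theta\ge1+\eps$.
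\end{enumerate}
For a row $y$ of $\Y$, written as a column, put
\[
P=I+z\diag(y_t^2),\qquad w=\sqrt{|z|}\,P^{-1}y,\qquad q=y^\top P^{-1}y,\qquad\varsigma=\operatorname{sign}z .
\]
In both cases $|z|\le1/\eps$, $P\succeq I/2$, $0\le q\le\bar q$ and $1+z\bar q\ge\eps/2$. So $\norm w\le C$. Since $\sum_ty_t=0$,
\[
|\one^\top w|=\sqrt{|z|}\,\Bigl|\sum_t\frac{zy_t^3}{1+zy_t^2}\Bigr|\le C .
\]
The matrix $Q=P^{-1}+\varsigma ww^\top$ is positive definite because $1+zq\ge\eps/2$, and
\[
Q^{-1}=P-\frac z{1+zq}\,yy^\top\preceq CI .
\]
Its diagonal entries are $(1+2zy_t^2)/(1+zy_t^2)^2\le1$, and $\off(Q)=\Omega$. Hence $I+\Omega\succeq Q\succeq C^{-1}I$. As $z/(1+zq)$ decreases in $q$,
\[
\Theta\succeq I-Q^{-1}\succeq\frac z{1+z\bar q}\,yy^\top-z\diag(y_t^2).
\]
Sum over the rows and apply Lemma~\ref{lem:key}, with a larger $\kappa$. Writing $d=v^\top\D v$, we get, for all unit $v\perp\one$,
\begin{align}
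\norm{\Y v}^2&\le(1+\theta)(1+\eps+d/\theta)&&\text{in case (I)},\label{eq:I}\\
\norm{\Y v}^2&\ge(1-1/\theta)\bigl(d-(1+\eps)(m+\theta)\bigr)&&\text{in case (II)}.\label{eq:II}
\end{align}
With probability at least $1-CT^{-1/2000}\log T$, these hold for all admissible $\theta\le2\sqrt N$ of the form $\eps(1+\eps)^j$, $j\ge0$. Note that $d\le N$.

Choose such a $\theta$ with $\sqrt d\le\theta\le(1+\eps)\sqrt d+\eps$. Then \eqref{eq:I} gives
\[
\norm{\Y v}^2\le d+\sqrt d+(1+\eps)^2(1+\sqrt d)\le\bigl(\sqrt d+(1+\eps)^2\bigr)^2 .
\]
Next let $s=\sqrt{(d-m)_+}$. If $s\ge1+4\eps$, choose $\theta\in[s,(1+\eps)s]$. Then \eqref{eq:II} gives
\[
\norm{\Y v}^2\ge(1-1/s)\bigl(s^2-(1+4\eps)s\bigr)\ge(s-1-4\eps)^2 .
\]
So $\norm{\Y v}\ge s-1-4\eps$ for every $s$. Replacing $\eps$ by $\eps/4$ proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

We shall construct a positive definite matrix whose inverse is, on $\one^\perp$, at most $(1+\eps)I-\sum\Theta_k$, where the sum omits a few indices. These are put back at the end.

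For $w=w_k$, drop the index and put
\[
U=[\,w\ \ \diag(w)\,]\in\Rset^{T\times(T+1)},\qquad S=\varsigma\diag(1,-1,\dots,-1).
\]
Then $\Omega=USU^\top$, $S^2=I$ and $\norm U_F\le2\kappa$. For $s\in[0,1]$ we have $I+s\Omega\succeq\kappa^{-1}I$, and Woodbury's identity gives
\begin{equation}\label{eq:woodbury}
\begin{gathered}
(S+sU^\top U)^{-1}=S-sSU^\top(I+s\Omega)^{-1}US=O(1),\\
\Theta=U(S+U^\top U)^{-1}U^\top .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:moments}, for every deterministic matrix $X$,
\begin{equation}\label{eq:second}
\begin{gathered}
\Exp(\tr\Omega X)^2\le CT^{-2}\norm X_F^2,\qquad \Exp UU^\top\preceq CT^{-1}I,\\
\Exp\Omega=\beta(\one\one^\top-I)\quad\text{with }|\beta|\le CT^{-2}.
\end{gathered}
\end{equation}

Let $\Lambda=T^{1/2000}$. A symmetric $T\times T$ matrix $G$ is \emph{good} if
\[
G\succ0,\qquad\norm G\le\Lambda,\qquad\max_t|G_{tt}-1|\le\Lambda^{-1}.
\]
The vector $w$ is \emph{regular for $G$} if
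\[
\norm{U^\top\off(G)U}\le\Lambda^{-1},\qquad\max_t|(G\Omega G)_{tt}|\le\Lambda^{-2},
\]
and \emph{irregular} otherwise.

\begin{lem}\label{lem:onerow}
Let $G$ be deterministic and good, and let $c_0=1/(2\kappa(1+\kappa^2))$.
\begin{enumerate}[label=(\roman*)]
\item $\Prob(w\text{ is irregular for }G)\le C\Lambda^8/T$.
\item With probability at least $1-T^{-3/2}$, we have $\norm{G^{1/2}U}\le C$ and $G^{1/2}\Theta G^{1/2}\preceq(1-c_0/2)I$.
\item For every deterministic matrix $V$ with $T$ rows and $\norm V_F\le1$,
\[
\Prob\bigl(w\text{ is irregular for }G,\ \norm{V^\top U}>\Lambda^{-25}\bigr)\le T^{-3/2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma=\off(G)$, so $\norm\Gamma\le\Lambda$. Each entry of $U^\top\Gamma U$ is $\pm\tr\Omega X$, where $X$ retains all of $\Gamma$, one row of it, or one entry of it. So \eqref{eq:second} gives $\Exp\norm{U^\top\Gamma U}_F^2\le C\Lambda^2/T$. It also gives $\Exp\sum_t(G\Omega G)_{tt}^2\le C\Lambda^4/T$. Markov's inequality proves (i).

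\emph{Small entries.} Let $\xi=\Lambda^{-30}$. Write $w=b+x$, where $b$ retains the entries larger than $\xi$ in absolute value, and let $U_b=[\,b\ \ \diag(b)\,]$. The support $\mathcal B$ of $b$ is a uniform set of fixed size $n\le\kappa^2\xi^{-2}$, and $\sum_t|b_t|\le\kappa^2/\xi$. Given $b$, the vector $x$ is shuffled on the complement of $\mathcal B$, and $|\one^\top x|\le C/\xi$. Thus $\Exp[x_t^2\mid b]\le C/T$, and $\Exp[x_sx_t\mid b]$ takes a common value $O((\xi T)^{-2})$ for distinct $s,t\notin\mathcal B$. It follows that
\[
\Exp[xx^\top\mid b]\preceq\xi^2I,\qquad|\Exp[x^\top\Gamma x\mid b]|\le\xi,\qquad\Exp[x^\top Gx\mid b]\le C .
\]
Apply Proposition~\ref{prop:ACW} conditionally, with $u=\Lambda$, to $V^\top$, to each row of $G$, to $b^\top G$, to $G^{1/2}$ and to $(G-\Gamma)^{1/2}$. Outside an event of probability $CTe^{-\Lambda^2/C}$,
\[
\norm{V^\top x}+\norm{Gx}_\infty+|b^\top Gx|+|x^\top\Gamma x|\le C\Lambda^2\xi .
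\]
We discard that event. Since $\norm{\diag(x)}\le\xi$ and $b^\top\Gamma x=b^\top Gx$, we obtain
\begin{equation}\label{eq:big}
\begin{gathered}
U^\top\Gamma U=U_b^\top\Gamma U_b+O(\Lambda^2\xi),\qquad V^\top U=V^\top U_b+O(\Lambda^2\xi),\\
(G\Omega G)_{tt}=\varsigma\sum_{s\ne s'}G_{ts}G_{ts'}b_sb_{s'}+O(\Lambda^3\xi).
\end{gathered}
\end{equation}

\emph{Large entries.} Call distinct $s,s'$ \emph{linked} if $|G_{ts}|>\xi^3$ and $|G_{ts'}|>\xi^3$ for some $t$. A row of $G$ has at most $\Lambda^2\xi^{-6}$ entries of that size, so each index is linked to at most $M=\Lambda^4\xi^{-12}$ others. An unlinked pair has $|G_{ss'}|\le\xi^3$ and $|G_{ts}G_{ts'}|\le\Lambda\xi^3$ for all $t$. Call $s$ \emph{heavy} if the $s$th row of $V$ has norm above $\xi^2$. There are at most $\xi^{-4}\le M$ heavy indices.

The $s$th row of $U_b$ has norm $\sqrt2|b_s|$. So the unlinked pairs and the non-heavy indices contribute $O(\Lambda\xi)$ to the corresponding expressions in \eqref{eq:big}. Consequently $w$ is regular unless $\mathcal B$ contains a linked pair, and $\norm{V^\top U}\le\Lambda^{-25}$ unless $\mathcal B$ contains a heavy index.

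Consider the configurations made of two different linked pairs, or of a linked pair and a heavy index. At most $CM^2T^{j-2}$ of them occupy exactly $j$ indices, for $j=2,3,4$. Given $j$ indices lie in $\mathcal B$ with probability at most $(n/T)^j$. So $\mathcal B$ contains such a configuration with probability at most
\[
CM^2n^4T^{-2}\le C\Lambda^{968}T^{-2}\le T^{-3/2}/2 .
\]
This proves (iii). For (ii), we may now suppose that $\mathcal B$ contains at most one linked pair.

\emph{One linked pair.} Let $P$ be the coordinate projection onto that pair, or $P=0$ if there is none. As $G$ is good, its entries are at most $1+\Lambda^{-1}$ in absolute value. So \eqref{eq:big} gives
\begin{equation}\label{eq:pair}
U^\top GU\preceq U^\top(I+P)U+C\Lambda^{-1}I ,
\end{equation}
and in particular $\norm{G^{1/2}U}\le C$.

The matrix $Q=I+\Omega\succeq\kappa^{-1}I$ has unit diagonal, so its $2\times2$ principal submatrices have norm at most $2-\kappa^{-1}$. Hence $Q^{-1}\succeq P/(2-\kappa^{-1})$. Also $Q^{-1}\succeq I/(1+\kappa^2)$. Averaging these two bounds with weights $1-1/(2\kappa)$ and $1/(2\kappa)$ gives $Q^{-1}\succeq P/2+c_0I$. Therefore
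\[
\Theta\preceq(1-c_0)(I-P/2)=(1-c_0)(I+P)^{-1}.
\]
By \eqref{eq:pair}, for each unit vector $u$ there is $u'$ with $\norm{u'}\le1$ and
\[
U^\top G^{1/2}u=U^\top(I+P)^{1/2}u'+O(\Lambda^{-1/2}).
\]
By \eqref{eq:woodbury}, $u^\top G^{1/2}\Theta G^{1/2}u\le1-c_0+O(\Lambda^{-1/2})$. This proves (ii).
\end{proof}

\paragraph{The process.} For good deterministic $G$ put
\[
B_k(G)=\Exp\bigl[\Omega_k\,1\{w_k\text{ is regular for }G\}\bigr].
\]
By Cauchy--Schwarz, \eqref{eq:second} and Lemma~\ref{lem:onerow}(i), $\norm{B_k(G)-\Exp\Omega_k}\le C\Lambda^4T^{-3/2}$. Hence
\begin{equation}\label{eq:B}
\norm{B_k(G)}\le C/T,\qquad|v^\top B_k(G)v|\le1/(\Lambda T)\quad\text{for unit }v\perp\one .
\end{equation}
Let $h=\eps/(4\kappa T)$ and $G_0=I$. If $G_{k-1}$ is not good, put $G_k=G_{k-1}$. Otherwise call step $k$ \emph{active}, write $G=G_{k-1}$ and $B=B_k(G)$, let $\chi_k$ be the indicator that $w_k$ is regular for $G$, and put
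\begin{equation}\label{eq:process}
\hat G=G+G(\chi_k\Omega_k-B)G,\qquad G_k=\hat G-h\off(\hat G^2).
\end{equation}
If $G_N$ is good, all steps are active. Steps 1--5 below concern active steps, and $\Exp_k$ is the expectation given $w_1,\dots,w_{k-1}$.

\paragraph{Step 1: positivity.} Suppose $\chi_k=1$. Then $U^\top GU=U^\top U+O(\Lambda^{-1})$. By \eqref{eq:woodbury}, the matrices $H_s=(S+sU^\top GU)^{-1}$, $s\in[0,1]$, exist and satisfy
\begin{equation}\label{eq:H}
H_s=(S+sU^\top U)^{-1}+O(\Lambda^{-1})=O(1).
\end{equation}
Also $\norm{G^{1/2}U}_F^2=w^\top Gw+\sum_tG_{tt}w_t^2\le C$. The matrix $I+sG^{1/2}\Omega G^{1/2}$ has the inverse $I-sG^{1/2}UH_sU^\top G^{1/2}=O(1)$. By continuity from $s=0$, it is at least $C^{-1}I$.

Now let $\chi_k$ be arbitrary and put $Z=G^{1/2}(\chi_k\Omega-B)G^{1/2}$. The matrix $G^{1/2}BG^{1/2}$ has norm $O(\Lambda/T)$ and trace norm at most $\norm B\tr G\le C$. Therefore
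\begin{equation}\label{eq:Z}
\hat G=G^{1/2}(I+Z)G^{1/2},\qquad C^{-1}I\preceq I+Z\preceq CI,\qquad\tr|Z|\le C .
\end{equation}
Since $h\norm{\hat G}\le1/2$, we conclude that $G_k\succeq\hat G-h\hat G^2\succ0$.

\paragraph{Step 2: the inverse.} Put $G'=G+\chi_kG\Omega G$. Then $G'^{-1}=G^{-1}-\chi_kUH_1U^\top$. So $R=G'^{-1}G$ satisfies $\norm{R^\top v-v}\le C\Lambda\norm{U^\top v}$. The resolvent identity for $\hat G=G'-GBG$ reads
\[
\hat G^{-1}=G'^{-1}+RB'R^\top,\qquad B'=B+BG\hat G^{-1}GB=B+O(\Lambda/T^2).
\]
By \eqref{eq:B}, for unit $v\perp\one$,
\[
v^\top RB'R^\top v\le\frac CT\Bigl(\Lambda^{-1}+\Lambda\norm{U^\top v}+\Lambda^2\norm{U^\top v}^2\Bigr)\le\frac C{\Lambda T}+\frac{C\Lambda^3}T\norm{U^\top v}^2 .
\]
Moreover $G_k^{-1}\preceq(\hat G-h\hat G^2)^{-1}\preceq\hat G^{-1}+2hI$. With \eqref{eq:woodbury} and \eqref{eq:H}, this yields
\begin{equation}\label{eq:inverse}
v^\top G_k^{-1}v\le v^\top G_{k-1}^{-1}v-\chi_kv^\top\Theta_kv+2h+\frac C\Lambda\Bigl(\frac1T+\norm{U_k^\top v}^2\Bigr).
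\end{equation}

\paragraph{Step 3: the diagonal.} The second half of \eqref{eq:process} does not change the diagonal, so $k\mapsto(G_k)_{tt}$ is a martingale. Its increments are at most $2\Lambda^{-2}$ in absolute value, by the definition of regularity. Its conditional variances add up to at most $C\Lambda^4/T$, by \eqref{eq:second}. Proposition~\ref{prop:tails}(a) gives
\begin{equation}\label{eq:diagonal}
\Prob\bigl(\max_t|(G_N)_{tt}-1|>\Lambda^{-1}\bigr)\le2Te^{-\Lambda/5}.
\end{equation}
Because the process stops when it ceases to be good, we always have $1/2\le(G_k)_{tt}\le2$.

\paragraph{Step 4: the determinant.} By \eqref{eq:Z} and $\tr\hat G\le2T$,
\[
\log\det(\hat G-h\hat G^2)\ge\log\det\hat G-2h\tr\hat G\ge\log\det G-C .
\]
The matrix $G_k$ is $\hat G-h\hat G^2$ plus the diagonal part of $h\hat G^2$. By the concavity of $\log\det$,
\[
\log\det G_k\ge\log\det(\hat G-h\hat G^2)+h\sum_t(G_k^{-1})_{tt}(\hat G^2)_{tt}.
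\]
Here $(G_k^{-1})_{tt}\ge1/(G_k)_{tt}\ge1/2$, and $\tr\hat G^2\ge C^{-1}\tr G^2$ by \eqref{eq:Z}. Thus
\[
\log\det G_k\ge\log\det G_{k-1}-C+\frac{\tr G_{k-1}^2}{CT}.
\]
But Hadamard's inequality gives $\log\det G_N\le T\log2$. Summing, we obtain the deterministic bound
\begin{equation}\label{eq:budget}
\sum_{k\text{ active}}\tr G_{k-1}^2\le CT^2 .
\end{equation}

\paragraph{Step 5: the norm.} Let $p=4000$. We have $\Exp_kZ=0$. In an eigenbasis of $G$ with eigenvalues $g_a$, \eqref{eq:second} gives $\Exp_kZ_{ab}^2\le Cg_ag_b/T^2$. So Lemma~\ref{lem:trace} implies
\[
\Exp_k\tr\hat G^p\le\tr G^p+C\sum_{a,b}g_a^{p-1}g_b\Exp_kZ_{ab}^2\le\bigl(1+CT^{-2}\tr G^2\bigr)\tr G^p .
\]
Next expand $\tr G_k^p=\tr(\hat G+X)^p$, where $X=-h\off(\hat G^2)=O(\Lambda^2/T)$. The term linear in $X$ is
\[
-ph\sum_t\bigl[(\hat G^{p+1})_{tt}-(\hat G^{p-1})_{tt}(\hat G^2)_{tt}\bigr].
\]
Each bracket is the covariance of two increasing functions under a spectral measure of $\hat G$, so this term is nonpositive. By H\"older's inequality, a term with $j\ge2$ factors $X$ is at most
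\[
\norm X^j\tr\hat G^{p-j}\le T^{-1}(T+\tr\hat G^p)\le CT^{-1}\tr\hat G^p,
\]
because $\tr\hat G^p\ge2^{-p}T$. As $\tr G^2\ge T/4$, we arrive at
\[
\Exp_k\tr G_k^p\le\bigl(1+CT^{-2}\tr G_{k-1}^2\bigr)\tr G_{k-1}^p .
\]
Dividing $\tr G_k^p$ by the product of these factors over the active steps up to $k$ gives a supermartingale. By \eqref{eq:budget} the product is at most $C$. Hence $\Exp\tr G_N^p\le CT$, and $\Prob(\norm{G_N}>\Lambda)\le CT\Lambda^{-p}=C/T$. With Step 1 and \eqref{eq:diagonal}, $G_N$ is good with probability at least $1-C/T$.

By \eqref{eq:second} and Proposition~\ref{prop:tails}(b), $\norm{\sum_kU_kU_k^\top}\le\Lambda^{1/2}$ with probability at least $1-1/T$. Let $\mathcal I$ be the set of active $k$ with $\chi_k=0$. Summing \eqref{eq:inverse} and using $2hN\le\eps/2$, we find that, with probability at least $1-C/T$, $G_N$ is good and
\begin{equation}\label{eq:regular}
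v^\top G_N^{-1}v+\sum_{k\notin\mathcal I}v^\top\Theta_kv\le1+\eps\qquad\text{for all unit }v\perp\one .
\end{equation}

\paragraph{Step 6: the irregular vectors.} It remains to show $\sum_{k\in\mathcal I}\Theta_k\preceq G_N^{-1}$. By Lemma~\ref{lem:onerow}(i), $\Exp|\mathcal I|\le C\Lambda^8$. So $|\mathcal I|\le\Lambda^9$ with probability at least $1-C/\Lambda$.

For a set $\mathcal J$ of indices, let $G^{\mathcal J}$ be the process \eqref{eq:process} in which $\chi_k$ is forced to be $0$ for $k\in\mathcal J$, the functions $B_k(\cdot)$ being unchanged. It is independent of $(w_k)_{k\in\mathcal J}$. On the event $\mathcal J\subset\mathcal I$ it coincides with the original process.

Apply Lemma~\ref{lem:onerow}(ii) to $w_k$ and $G_N^{\{k\}}$. Outside an event of probability $NT^{-3/2}$, if $G_N$ is good then
\begin{equation}\label{eq:single}
\norm{G_N^{1/2}U_k}\le C,\qquad G_N^{1/2}\Theta_kG_N^{1/2}\preceq(1-c_0/2)I\qquad(k\in\mathcal I).
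\end{equation}
Now let $j\ne k$ and $\mathcal J=\{j,k\}$. Suppose that $G_N$ is good, $\mathcal J\subset\mathcal I$, and $\norm{U_j^\top G_NU_k}>2\kappa\Lambda^{-24}$. Then $G^{\mathcal J}$ is good throughout, $w_j$ is irregular for $G^{\mathcal J}_{j-1}$, $w_k$ is irregular for $G^{\mathcal J}_{k-1}$, and $\norm{V^\top U_k}>\Lambda^{-25}$ for $V=G^{\mathcal J}_NU_j/(2\kappa\Lambda)$. Integrate first over $w_k$, using Lemma~\ref{lem:onerow}(iii), and then over $w_j$, using (i). The probability is at most $C\Lambda^8T^{-5/2}$. So outside an event of probability $C\Lambda^8T^{-1/2}$, if $G_N$ is good then
\begin{equation}\label{eq:double}
\norm{U_j^\top G_NU_k}\le2\kappa\Lambda^{-24}\qquad(j,k\in\mathcal I,\ j\ne k).
\end{equation}

Let $P_k$ be the positive part of $G_N^{1/2}\Theta_kG_N^{1/2}$. By \eqref{eq:woodbury}, \eqref{eq:single} and \eqref{eq:double}, for distinct $j,k\in\mathcal I$,
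\[
\norm{P_j^{1/2}P_k^{1/2}}^2\le\norm{P_jP_k}\le\norm{G_N^{1/2}\Theta_jG_N\Theta_kG_N^{1/2}}\le C\Lambda^{-24}.
\]
The sum $\sum_{k\in\mathcal I}P_k$ has the same norm as the block matrix $[P_j^{1/2}P_k^{1/2}]_{j,k\in\mathcal I}$. That norm is at most $1-c_0/2+C\Lambda^9\Lambda^{-12}\le1$. Hence $\sum_{k\in\mathcal I}\Theta_k\preceq G_N^{-1}$. Together with \eqref{eq:regular}, this proves Lemma~\ref{lem:key}.\qed

\subsection{Proof of Theorems~\ref{thm:unbounded} and \ref{thm:bounded}}

Condition on $\F$ and on the multisets of the rows of $\bPsi$. Then $\A$ is deterministic. The rows $e^i$ of $\E$ are independent shuffled vectors with sum zero, so
\begin{equation}\label{eq:isotropy}
\Exp e^i=0,\qquad\Exp(e^i)^\top e^i=\frac{\norm{e^i}^2}{T-1}\,\Pi .
\end{equation}
Put $\gamma_i=2\langle a^i,e^i\rangle\in[-1,1]$. Since $\norm{a^i}^2+\norm{e^i}^2=1$ unless $n_i=0$,
\begin{equation}\label{eq:rows}
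a^i+e^i=\sqrt{1+\gamma_i}\;y^i,\qquad\Exp\gamma_i^2\le1/(T-1).
\end{equation}
Let $\D_0=\diag(\delta_1,\dots,\delta_T)$. Theorem~\ref{thm:main} applies to $\E$ and $\D_0$, with $\varrho\le1$ and $m\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
By \eqref{eq:rows}, $\norm{\Y-\A-\E}_F^2\le\sum_i\gamma_i^2=O_P(1)$. Let $P_1$ and $P_2$ project onto the column and row spaces of $\A$. By \eqref{eq:isotropy}, $\Exp\norm{P_1\E}_F^2\le K$ and $\Exp\norm{\E P_2}_F^2\le KN/(T-1)$. So $\E'=(I-P_1)\E(I-P_2)$ satisfies
\[
\norm{\E-\E'}=O_P(1),\qquad\norm{\Y-(\A+\E')}=O_P(1).
\]
The nonzero singular values of $\A+\E'$ are those of $\A$ together with those of $\E'$.

For every $v\in\Rset^T$ we have $\E v=\E\Pi v$, and $\norm{\D_0^{1/2}(v-\Pi v)}\le\sqrt{c_N}\norm v$ because $\sum_t\delta_t\le N$. Theorem~\ref{thm:main} with $\eps=1$ therefore shows that, with probability tending to one,
\[
\bigl|\norm{\E v}-\norm{\D_0^{1/2}v}\bigr|\le(3+\sqrt{c_N})\norm v\qquad(v\in\Rset^T).
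\]
By the min-max theorem, $\max_k|s_k(\E')-\sqrt{\delta_{(k)}}|=O_P(1)$. Sorting does not increase the supremum distance between two lists, so the first assertion follows from Weyl's inequality.

Each $\delta_t$ is a sum of independent variables in $[0,1]$ of total mean at most $c_N$. Hence $\Prob(\delta_t\ge x)\le(ec_N/x)^x$. For $x=(1+\eta)\log N/\log\log N$ this is $N^{-1-\eta+o(1)}$, and a union bound gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $\alpha=\max|a_{it}|$. Lemma~\ref{lem:moments} gives $\Exp\gamma_i^4\le16\alpha^2/T+C/T^2$. By \ref{A1} and a union bound,
\begin{equation}\label{eq:gamma}
\max_i|\gamma_i|=o_P(1).
\end{equation}
We next compare $\delta_t$ with $d_t$. Put $u_t=\sum_ia_{it}^2$ and $X_t=\sum_ia_{it}e_{it}$. The terms of $X_t$ are independent and centered, and $\Exp e_{it}^4\le\Exp e_{it}^2\le1/T$. So for fixed $\eta>0$,
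\[
\Prob(2|X_t|>u_t+\eta)\le16\,\frac{3u_t^2/T^2+\alpha^2u_t/T}{(u_t+\eta)^4}\le C_\eta\Bigl(\frac1{T^2}+\frac{\alpha^2}T\Bigr).
\]
Thus, with probability tending to one, for all $t$,
\[
(1+\eta)d_t\ge\sum_i(a_{it}+e_{it})^2=u_t+2X_t+\delta_t\ge\delta_t-\eta .
\]
As $\eta$ is arbitrary, Theorem~\ref{thm:main} gives, uniformly in $v\perp\one$,
\begin{equation}\label{eq:observable}
\norm{\E v}\le(1+o_P(1))\bigl(\norm v+\sqrt{v^\top\D v}\bigr).
\end{equation}
Consider the vectors $v\perp\one$ that satisfy $\A v=0$ and vanish at the $k-1$ observations of largest energy. They form a subspace of codimension at most $r+k-1$ in $\one^\perp$, and $\Y\one=0$. So \eqref{eq:rows}, \eqref{eq:gamma} and \eqref{eq:observable} prove the first assertion.

Let $\W=\diag(\sqrt{\omega_t})$, let $\Pi'$ project onto $(\W\one)^\perp$, and put $\J=\W\Pi'$. Then
\begin{equation}\label{eq:J}
\norm{\J^\top v}^2=\min_{a\in\Rset}\sum_t\omega_t(v_t-a)^2,\qquad\C^\circ=(\Y\J)(\Y\J)^\top .
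\end{equation}
For a unit vector $u$, the vector $v=\J u$ satisfies $v\perp\one$ and $\norm{\W^{-1}v}\le1$. By Cauchy--Schwarz and the choice of the weights,
\[
\bigl(\norm v+\sqrt{v^\top\D v}\bigr)^2\le\bigl(1+c_N^{-1/2}\bigr)\bigl(\sqrt{c_N}\norm v^2+v^\top\D v\bigr)=(1+\sqrt{c_N})^2\norm{\W^{-1}v}^2 .
\]
Therefore
\begin{equation}\label{eq:EJ}
\norm{\E\J}\le1+\sqrt c+o_P(1),\qquad\sqrt{\lambda_j(\C^\circ)}=(1+o_P(1))\,s_j(\A\J+\E\J),
\end{equation}
where the second relation comes from \eqref{eq:rows} and \eqref{eq:gamma}. Since $\rank(\A\J)\le r$, the second assertion follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples} and Theorems~\ref{thm:BS} and \ref{thm:WR}}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Under \ref{A2}, $\F\Pi\F^\top/T\to I_K$ in probability. Hence
\begin{equation}\label{eq:strength}
\sigma_j=(1+o_P(1))\,\lambda_j\Bigl(\sum_i\frac T{n_i^2}(\ell^i)^\top\ell^i\Bigr).
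\end{equation}

In example 1, $n_i^2/T=(1+o_P(1))\norm{\ell^i}^2+\tau_i^2V_i$ uniformly in $i$, where $V_i=\norm{\zeta^i\Pi}^2/T$. The $V_i$ have a common law, and $\Exp|V_i-1|\to0$. Clipping the $\zeta_{it}$ at a large constant can only decrease $V_i$, so Hoeffding's inequality gives
\begin{equation}\label{eq:minvar}
\min_iV_i\ge1-o_P(1).
\end{equation}
Let $g_i$ be the diagonal entries of the projection onto the column space of $\bL$. Then $(\ell^i)^\top\ell^i\preceq g_i\bL^\top\bL$ and $\sum_ig_i=r$. So the matrix in \eqref{eq:strength} lies between $(1\pm\Delta)\bL^\top\bL$, where
\[
\Delta=\sum_ig_i\Bigl|\frac T{n_i^2}-1\Bigr|\le2\sum_ig_i|V_i-1|+o_P(1)=o_P(1).
\]

In example 2, $\sum_t\psi_{it}^2\le\max_t|\psi_{it}|\sum_t|\psi_{it}|=o_P(T^2)$. So for each $\eta>0$, all but $o_P(N)$ rows have $n_i\le\eta T$. By \eqref{eq:strength}, $\sigma_r\ge(\lambda_r(\bL^\top\bL)-o_P(N))/(\eta^2T)$, and $\eta$ is arbitrary.

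In example 3, $(e^{-1}+o_P(1))N$ rows contain exactly one $1$. Each of them adds $1-1/T$ to the energy of an independent uniform column. When $\Theta(T)$ balls are thrown into $T$ bins, the fullest bin has $(1+o_P(1))\log T/\log\log T$ balls \citep{RS}. As $\lambda_1(\C)\ge\max_td_t$, this gives the lower bound. Theorem~\ref{thm:unbounded} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BS}]
For $k\le K+1$ we have $\sigma_k\le\nu_k\le\max(\sigma_k,\delta_{(1)})$. By Theorem~\ref{thm:unbounded},
\[
\sqrt{\lambda_k(\C)}=\sqrt{\sigma_k}+o_P(\sqrt{\log N}).
\]
For these $k$ the threshold is $\sum_{n=k}^Nn^{-1}=\log N+O(1)$, and $\sigma_{r+1}=0$. The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:WR}]
Part (a) is contained in Theorem~\ref{thm:bounded}.

(b) Let $h_t$ be the diagonal entries of the projection onto the span of $\one$ and the rows of $\F$. The Gram matrix of these vectors, divided by $T$, tends to the identity. So with probability tending to one,
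\begin{equation}\label{eq:leverage}
\max_ia_{it}^2\le h_t\le2(1+\norm{f_t}^2)/T\qquad\text{for all }t .
\end{equation}
Since $\norm{f_t}^2$ is integrable, $\max_th_t=o_P(1)$, and \ref{A1} holds. For the same reason there is $\eta\in(0,1)$, depending only on $K$ and the law of the factors, such that with probability tending to one any $\eta T$ or fewer of the $h_t$ add up to at most $1/2$.

At most $\eta T$ observations have $d_t>c_N/\eta$, and all the others have $\omega_t\ge\eta$. For $v$ in the row space of $\A$ and $a\in\Rset$, we have $(v_t-a)^2\le h_t\norm{v-a\one}^2$ and $\norm{v-a\one}\ge\norm v$. So \eqref{eq:J} gives $\norm{\J^\top v}^2\ge\eta\norm v^2/2$, whence $s_j(\A\J)^2\ge\eta\sigma_j/2$. By \eqref{eq:EJ}, the constant $\sigma_*=2(4+2\sqrt c)^2/\eta$ has the required property.

(c) Let $\Z=\X\Pi/\sqrt T$ and $R=\diag(\norm{z^i})$, so that $\Z=R\Y$. By \eqref{eq:minvar} and $\max_i\norm{\ell^i}\to0$, we have $\min_i\norm{z^i}\ge1-o_P(1)$. Thus
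\begin{equation}\label{eq:dz}
d_t\le(1+o_P(1))\norm{z_t}^2\qquad\text{uniformly in }t .
\end{equation}
Fix a small $\eta>0$. Choose a finite partition of $\Rset$ so fine that the conditional mean $\zeta'_{it}$ of $\zeta_{it}$ given its cell satisfies $\Exp(\zeta_{it}-\zeta'_{it})^2\le\eta^2$. Let $\Z'$ be $\Z$ with $\zeta'$ in place of $\zeta$, and put $\Z''=\Z-\Z'$. The $\zeta'_{it}$ are bounded and centered, with variance in $[1-\eta^2,1]$. By Hoeffding's inequality and $\max_t\norm{f_t}=o_P(\sqrt T)$, all rows of $\Z'$ have norm at most $1+o_P(1)$ and all columns at most $\sqrt c+o_P(1)$.

Take a unit vector $u_0$ orthogonal to the columns of $\bL$, and put
\[
P=(\bL\F\Pi+\sqrt\sigma\,u_0\one^\top)/\sqrt T .
\]
Then $s_{j+1}(P)^2\ge\sigma-o_P(1)$. As $\tau_i\to1$ uniformly, $\Z'$ is within $o_P(1)$ in norm of $(P+[\zeta'_{it}]/\sqrt T)\Pi$. Interlacing and Proposition~\ref{prop:BBP}, applied given $\F$, show that
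\begin{equation}\label{eq:bbp}
s_j(\Z')\ge\sqrt{\phi(\sigma)}-O(\eta)-o_P(1).
\end{equation}

Let $\mathcal U$ and $\mathcal V\subset\one^\perp$ be spanned by the first $j$ left and right singular vectors of $\Z'$. Condition on $\F$ and on all the cells; this fixes $\Z'$. The differences $\zeta_{it}-\zeta'_{it}$ are now independent and centered, and their variances take finitely many values. By Hoeffding's inequality, with probability tending to one these variances average at most $2\eta^2$ in every row and every column. Then $\Exp(u^\top\Z''v)^2\le C_\eta/T$ for fixed unit vectors $u,v$, and every row and column of $\Z''$ has expected squared norm $O(\eta^2)$. Apply Markov's inequality to orthonormal bases of $\mathcal U$ and $\mathcal V$. With probability $1-O(\eta)-o(1)$, all unit $u\in\mathcal U$ and $v\in\mathcal V$ satisfy
\[
|u^\top\Z''v|\le\eta,\qquad\sum_iu_i^2\norm{(z'')^i}^2\le\eta,\qquad\sum_tv_t^2\norm{z''_t}^2\le\eta .
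\]
By the triangle inequality and \eqref{eq:dz}, $\norm{Ru}$ and $\norm{\W^{-1}v}$ are then at most $1+O(\sqrt\eta)$. For a unit $v\in\mathcal V$ take $u=\Z'v/\norm{\Z'v}$. Since $\J\W^{-1}v=v$,
\[
s_j(\Z')-\eta\le u^\top\Z v=(Ru)^\top\Y\J(\W^{-1}v).
\]
The min-max theorem on $\W^{-1}\mathcal V$ and \eqref{eq:bbp} give $s_j(\Y\J)\ge\sqrt{\phi(\sigma)}-O(\sqrt\eta)$ with probability $1-O(\eta)-o(1)$. Let $\eta\to0$.
\end{proof}

\section{Some useful lemmas}\label{sec:lemmas}

\begin{lem}\label{lem:moments}
Let $w\in\Rset^T$ be shuffled, with $\norm w\le\kappa$ and $|\one^\top w|\le\kappa$. With $C$ depending only on $\kappa$:
\begin{enumerate}[label=(\alph*)]
\item a monomial of degree at most $4$ in exactly $j$ distinct entries of $w$ has expectation at most $CT^{-j}$ in absolute value;
\item $\Exp\bigl(\sum_{s\ne t}X_{st}w_sw_t\bigr)^2\le CT^{-2}\norm X_F^2$ for every matrix $X$;
\item $\Exp\langle a,w\rangle^4\le\kappa^4\norm a_\infty^2/T+C/T^2$ whenever $a\perp\one$ and $\norm a\le1$.
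\end{enumerate}
\end{lem}

\begin{proof}
The expectation in (a) is the sum of the monomial over all $j$-tuples of distinct indices, divided by $T(T-1)\cdots(T-j+1)$. By inclusion-exclusion, that sum is a fixed polynomial in the power sums $\sum_tw_t^k$, $k\le4$, which are bounded.

For (b) we may take $X$ symmetric with zero diagonal. Put
\[
\Sigma_2=\norm X_F^2,\qquad\Sigma_3=\norm{X\one}^2-\Sigma_2,\qquad\Sigma_4=(\one^\top X\one)^2-2\Sigma_2-4\Sigma_3 .
\]
The expectation equals $2\Sigma_2\Exp w_1^2w_2^2+4\Sigma_3\Exp w_1^2w_2w_3+\Sigma_4\Exp w_1w_2w_3w_4$. Since $|\Sigma_j|\le CT^{j-2}\norm X_F^2$, (a) applies.

For (c), group the terms by the pattern of coincidences among the four indices. The terms with a single index contribute $T^{-1}\sum_ta_t^4\sum_tw_t^4$. For any other pattern, the coefficients add up to a polynomial in the power sums of $a$, and the expectation is $O(T^{-2})$ by (a).
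\end{proof}

\begin{lem}\label{lem:trace}
Let $G\succ0$, let $Z$ be symmetric, and let $p\ge2$ be an integer. Then
\[
\tr(G+G^{1/2}ZG^{1/2})^p\le\tr G^p+p\tr(G^pZ)+2^p\max(1,\norm Z)^p\,\tr(G^{p-1}ZGZ).
\]
\end{lem}

\begin{proof}
In the expansion, a term with $n\ge2$ factors $Z$ is $\tr\prod_{j=1}^nG^{a_j/2}ZG^{a_{j+1}/2}$, where $a_j\ge1$, $\sum_{j\le n}a_j=p$ and $a_{n+1}=a_1$. Put $q_j=2p/(a_j+a_{j+1})\ge2$, so that $\sum_j1/q_j=1$. Fix $j$ and let $\alpha=a_jq_j/2\in[1,p-1]$.

Apply the three-lines theorem for Schatten norms \citep[Chapter~2]{Simon} to $z\mapsto G^{z\alpha/2}ZG^{z(p-\alpha)/2}$, with the spectral norm on $\operatorname{Re}z=0$ and the Frobenius norm on $\operatorname{Re}z=1$. At $z=2/q_j$ it gives
\[
\norm{G^{a_j/2}ZG^{a_{j+1}/2}}_{q_j}\le\norm Z^{1-2/q_j}\bigl(\tr G^\alpha ZG^{p-\alpha}Z\bigr)^{1/q_j}.
\]
The last trace is convex in $\alpha$ and symmetric about $p/2$, so it is at most $\tr(G^{p-1}ZGZ)$. By H\"older's inequality the term is at most $\norm Z^{n-2}\tr(G^{p-1}ZGZ)$. There are fewer than $2^p$ such terms.
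\end{proof}

\begin{prop}[{\citealp[Theorem~3.1]{ACW}}]\label{prop:ACW}
There is an absolute constant $C$ such that, for a shuffled $x\in[-\xi,\xi]^n$ and a convex $L$-Lipschitz function $\varphi$,
\[
\Prob\bigl(|\varphi(x)-\Exp\varphi(x)|>uL\xi\bigr)\le2e^{-u^2/C}\qquad(u>0).
\]
\end{prop}

We use it for $\varphi(x)=\norm{Xx}$, with $L=\norm X$. The variance of $\varphi(x)$ is then $O(L^2\xi^2)$, so for large $u$ the mean may be replaced by $(\Exp\norm{Xx}^2)^{1/2}$ after enlarging $C$.

\begin{prop}[\citealp{Freedman,Tropp}]\label{prop:tails}
\
\begin{enumerate}[label=(\alph*)]
\item If a martingale $(M_k)$ has increments bounded by $R$ and conditional variances of sum at most $V$, then
\[
\Prob(|M_n-M_0|\ge x)\le2\exp\bigl(-x^2/(2V+2Rx)\bigr).
\]
\item If $X_k$ are independent $T\times T$ matrices with $0\preceq X_k\preceq RI$ and $\norm{\sum_k\Exp X_k}\le\mu$, then for $x\ge\mu$,
\[
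\Prob\Bigl(\Bigl\|\sum_kX_k\Bigr\|\ge x\Bigr)\le T(e\mu/x)^{x/R}.
\]
\end{enumerate}
\end{prop}

\begin{prop}[{\citealp[Theorem~2.2]{Ding}}]\label{prop:BBP}
Let $Z\in\Rset^{N\times T}$ have i.i.d.\ entries with a fixed bounded law of mean zero and variance one. Let $P$ be deterministic, of bounded rank and norm. If $\liminf s_j(P)^2\ge\sigma>\sqrt c$, then $s_j(P+Z/\sqrt T)^2\ge\phi(\sigma)-o_P(1)$.
\end{prop}

The cited theorem gives $s_j(P+Z/\sqrt T)^2-\phi(s_j(P)^2)\to0$ when the nonzero singular values of $P$ are distinct. The form above follows by passing to subsequences, perturbing the singular values slightly, and using Weyl's inequality and the monotonicity of $\phi$ on $(\sqrt c,\infty)$.

\end{document}
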